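# On the Number of Attractors of the Sparse Modern Hopfield Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the attractors of the sparse modern Hopfield model of Hu et al. (2023), spurious ones included. For $M$ patterns in the plane, the largest possible number is $\Theta(M^{3/2})$. In every fixed dimension $d\ge2$, it is $\Theta(M^{d-1})$ for entrywise nonnegative patterns, and also for patterns on a hemisphere. Unrestricted patterns can produce $\Omega(M^{d-1/2})$ attractors, which is within a factor $O(\sqrt M)$ of the general upper bound. In all of these examples, the dense model with the same patterns and temperature has a single fixed point. Finally, we prove a sparsity-dependent bound: only $O_{d,\kappa}(M)$ attractors can mix at most $\kappa$ patterns.

## 1 Introduction

We study how many stable states sparsemax retrieval can create from a given number of patterns.

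The modern Hopfield model retrieves memories by iterating softmax attention (Ramsauer et al., 2021). Hu et al. (2023) replace softmax by sparsemax (Martins and Astudillo, 2016). They prove that the limit points of retrieval are stationary points of an explicit energy, and they bound the memory capacity from below. Santos et al. (2024) add conditions for exact retrieval. These capacity results concern the minima at or near the stored patterns. They do not count the other minima at which a query may end.

Each attractor is determined by its active patterns, and these are cut from the rest by a hyperplane. There are therefore $O(M^d)$ attractors. Going beyond this observation meets three obstacles.

**(C1) The combinatorics is too permissive.** The active sets form an antichain. Already in the plane, however, an antichain of half-plane cuts can have $M^{2-o(1)}$ members (Pinchasi and Rote, 2009).

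**(C2) The threshold is shared.** Patterns have no individual biases, and the sparsemax threshold moves whenever one of them becomes active. Wells cannot simply be added one at a time. For $d=1$ there are never more than two attractors.

**(C3) Small active sets can be numerous.** Even cuts of bounded size can number $\Theta(M^{\lfloor d/2\rfloor})$ (Clarkson and Shor, 1989).

> How many attractors can $M$ patterns in $\mathbb R^d$ produce, and how many of them can be sparse?

**Contributions.**

- We determine the maximum in the plane up to a constant factor. It is $\Theta(M^{3/2})$.
- For patterns in a half-space through the origin, we determine it in every dimension. It is $\Theta_d(M^{d-1})$. Without this restriction, we construct $\Omega_d(M^{d-1/2})$ attractors.
- We show that each pattern is active in only $O_{d,\kappa}(1)$ attractors with at most $\kappa$ active patterns, however large $M$ is.

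For unrestricted patterns and $d\ge3$, we do not close the gap between $M^{d-1/2}$ and $M^d$.

**Organization.** Section 2 describes the attractors, Section 3 counts them, and Section 4 counts the sparse ones. Section 5 concludes. Appendix A covers related works and limitations, and Appendix B contains the proofs.

**Notations.** The patterns $\xi_1,\dots,\xi_M\in\mathbb R^d$ are the columns of $\Xi$. We write $\Delta^M$ for the probability simplex, $\mathbf 1$ for the all-ones vector, $e_k$ for the standard basis vectors, $[n]=\{1,\dots,n\}$ and $[a]_+=\max\{a,0\}$. Norms are Euclidean or spectral. Unless stated otherwise, $d\ge2$.

## 2 Attractors of the Sparse Hopfield Model

With $\Psi^\star(z)=\max_{p\in\Delta^M}[\langle p,z\rangle-\frac12\|p\|^2+\frac12]$, the energy and retrieval dynamics are

$$\mathcal H(x)=\tfrac12\|x\|^2-\beta^{-1}\Psi^\star(\beta\Xi^{\mathsf T}x),\qquad \mathcal T(x)=\Xi\operatorname{Sparsemax}(\beta\Xi^{\mathsf T}x).$$

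The factor $\beta^{-1}$, absent from the formula printed by Hu et al., ensures that $\nabla\mathcal H(x)=x-\mathcal T(x)$. Multiplying patterns and queries by $\sqrt\beta$ reduces any $\beta>0$ to $\beta=1$, which we assume in all computations.

Sparsemax assigns the weights $p_\mu(x)=[\langle\xi_\mu,x\rangle-\tau(x)]_+$, where the threshold $\tau(x)$ makes them sum to one. We call $\langle\xi_\mu,x\rangle-\tau(x)$ the *activation* of $\xi_\mu$, and $S(x)=\{\mu:p_\mu(x)>0\}$ the *support* of $x$. For nonempty $S\subseteq[M]$, let

$$\bar\xi_S=\frac1{|S|}\sum_{\mu\in S}\xi_\mu,\qquad \Sigma_S=\sum_{\mu\in S}(\xi_\mu-\bar\xi_S)(\xi_\mu-\bar\xi_S)^{\mathsf T}.$$

Whenever $S(x)=S$, we have

$$\tau(x)=\langle\bar\xi_S,x\rangle-1/|S|,\qquad \mathcal T(x)=\bar\xi_S+\Sigma_Sx.\tag{2.1}$$

**Definition 2.1 (Attractor).** An *attractor* is a strict local minimizer of $\mathcal H$. We denote by $N(M,d)$ the largest number of attractors produced by at most $M$ patterns in $\mathbb R^d$.

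**Lemma 2.1 (Stability and Supports).**

(a) An attractor with support $S$ is a fixed point of $\mathcal T$, and $\|\Xi u\|<\|u\|$ for every nonzero $u$ supported in $S$ with $\sum_\mu u_\mu=0$. The latter condition is equivalent to $\Sigma_S\prec I$.

(b) A fixed point with support $S$, no zero activation, and $\Sigma_S\prec I$ is an attractor.

(c) The support of an attractor contains the support of no other fixed point.

*Proof.* See Appendix B.1. ∎

By (c), attractors have distinct supports. The count of half-space cuts (Cover, 1965) then gives

$$N(M,d)\le2\sum_{j=0}^d\binom{M-1}{j}=O_d(M^d).\tag{2.2}$$

Supports along a ray from the origin are nested, so each ray carries at most one attractor. In particular, $N(M,1)\le2$.

## 3 Fundamental Limits of the Attractor Count

We split the problem into two questions.

(A) How many attractors are possible when all patterns lie on one side of the origin?

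(B) How many more are possible when the patterns surround the origin?

### 3.1 Patterns in a Half-Space

Question (A) covers all nonnegative data, such as pixel intensities and ReLU features.

**Theorem 3.1 (Half-Space Upper Bound).** If some $e\neq0$ satisfies $\langle\xi_\mu,e\rangle\ge0$ for all $\mu$, then there are $O_d(M^{d-1})$ attractors.

**Corollary 3.1.1 (Long Patterns).** The same bound holds without the half-space assumption if $\beta\|\xi_\mu\|^2\ge1$ for all $\mu$.

*Proof Sketch.* The $e$-component of the fixed point equation places the rescaled pairs $(x,\tau(x))$ on a convex surface. Such a surface meets few cells of a hyperplane arrangement. For long patterns, every attractor's support lies in one of $O_d(1)$ fixed half-spaces. Appendix B.2 gives the details. ∎

**Theorem 3.2 (Matching Lower Bounds).** For every $n\ge1$, at least $(n+1)^{d-1}$ attractors are produced by each of the following:

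(a) a suitable family of $d+2(d-1)n$ patterns with positive entries;

(b) a suitable family of $(4d-2)n+1$ patterns of equal norm with positive last coordinate.

*Proof Sketch.* We tune the patterns so that the energy is almost flat along a hypersurface, with $n+1$ shallow wells in each of its $d-1$ coordinates. Appendices B.3 and B.4 give the details. ∎

Thus the answer to (A) is $\Theta_d(M^{d-1})$.

### 3.2 Unrestricted Patterns

For (B), we begin in the plane, where (2.2) gives only $O(M^2)$.

**Theorem 3.3 (Planar Upper Bound).** $N(M,2)\le4M^{3/2}+6M$.

*Proof Sketch.* The lines $\xi_\mu^\perp$ cut the plane into at most $2M$ sectors. Within a sector, the attractors whose thresholds have a given sign satisfy a convexity relation. As a result, $\ell$ of them force $\binom\ell2$ pairs of patterns to exchange their order of overlap. The whole plane allows only $M(M-1)$ exchanges. Appendix B.5 gives the details. ∎

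**Theorem 3.4 (Unrestricted Lower Bound).** For every $n\ge1$, some family of at most $(2d+2)n^2+d$ patterns in $\mathbb R^d$ produces at least $n^{2d-1}$ attractors. Consequently,

$$N(M,2)=\Theta(M^{3/2}),\qquad N(M,d)=\Omega_d(M^{d-1/2}).$$

*Proof Sketch.* Nearly opposite pairs of patterns create $n^2$ flat terraces, each with a prescribed threshold. We then add $2n$ bundles of $n$ very short patterns. The thresholds make each terrace meet a different pair of bundles, which creates $n+1$ wells on it. Each bundle is thus used on $n$ terraces. Every further dimension contributes a factor $n^2+1$. Appendix B.6 gives the details. ∎

**Remark 3.1 (Comparison with the Dense Model).** These attractors are created by sparsification. The map $x\mapsto\Xi\operatorname{Softmax}(\Xi^{\mathsf T}x)$ has Jacobian $\Xi(\operatorname{diag}p-pp^{\mathsf T})\Xi^{\mathsf T}$, where $p$ is the softmax vector. Its norm is at most $\|\Xi\|^2/2$ by Gershgorin's theorem. Since it is a covariance matrix, its norm is also at most $\max_\mu\|\xi_\mu\|^2$.

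In Theorems 3.2(a) and 3.4, $\Xi\Xi^{\mathsf T}$ can be taken arbitrarily close to $I$. In Theorem 3.2(b), the common norm is below one. In each case the dense map is a global contraction and has exactly one fixed point.

## 4 A Sparsity-Dependent Bound

Hu et al. express their retrieval error bound through the support size $\kappa$. The same quantity controls the number of attractors.

**Theorem 4.1 (Sparse Attractors Are Few).** For arbitrary patterns, each pattern belongs to the support of at most $(4\kappa)^{(d+1)\kappa}$ attractors of support size at most $\kappa$. In particular, there are at most $(4\kappa)^{(d+1)\kappa}M$ such attractors.

*Proof Sketch.* Suppose that several supports share a nonempty core and are otherwise disjoint. Eliminating the core associates a vector in $\mathbb R^d$ with each attractor. Stability bounds these vectors, and the inactivity of the other patterns separates them. A packing bound and the sunflower lemma finish the argument. Appendix B.7 gives the details. ∎

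**Remark 4.1 (Sharpness).** The linear order is optimal, since $M$ distinct unit patterns are all attractors with singleton support when $\beta$ is large. In fixed dimension, a superlinear count therefore requires unbounded supports.

## 5 Conclusion

The shared sparsemax threshold affects the attractor count in two ways. For patterns in a half-space, it imposes a convexity that limits the exponent to exactly $d-1$. For patterns around the origin, it lets the same patterns create wells in many places. This raises the exponent by at least $1/2$, and by exactly $1/2$ in the plane. Whether $N(M,d)=\Theta_d(M^{d-1/2})$ for $d\ge3$ remains open.

# Appendix

## A Related Works and Limitations

**Hopfield Landscapes.** Hu et al. (2023) and Santos et al. (2024) study storage and retrieval in the sparse model. Schimmenti and Ciarchi (2026) analyze bifurcations of the softmax model through a dual problem on the simplex. Hoover et al. (2025) count emergent minima of a different energy, built from the Epanechnikov kernel. We know of no earlier determination of the extremal count for sparsemax in fixed dimension.

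**Quadratic Programs and Threshold-Linear Networks.** Lemma 2.1 adapts standard facts. Its antichain property is known for evolutionarily stable strategies (Bishop and Cannings, 1976) and for symmetric threshold-linear networks (Curto and Morrison, 2016). Without a dimension restriction, quadratic programs on the simplex can have exponentially many strict local optima (Bomze et al., 2018). Pals et al. (2024) use a region count like (2.2) for low-rank recurrent networks.

**Discrete Geometry.** Pinchasi and Rote (2009) relate antichains of half-plane cuts to monotone paths in line arrangements, which can have nearly quadratic length (Balogh et al., 2004). Theorem 3.3 shows that the largest such antichains cannot be families of attractor supports. Reusing thin bundles of lines at the nodes of a grid, as in Appendix B.6, is an idea from that literature, where an $\Omega(n^{3/2})$ example is due to Sharir. Lemma B.1 is an elementary relative of the zone theorem of Aronov et al. (1993), and we claim no novelty for it.

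**Limitations.** Our bounds are worst-case statements in fixed dimension. The constructions are finely tuned and their wells are shallow, so they do not describe typical data. We have not optimized the dependence on $\kappa$ in Theorem 4.1.

## B Proofs of Main Text

### B.1 Lemma 2.1

Put $q(p)=\|p\|^2-\|\Xi p\|^2$. Completing the square gives

$$2\mathcal H(x)+1=\min_{p\in\Delta^M}\big[\|x-\Xi p\|^2+q(p)\big],\tag{B.1}$$

with the minimum attained at $p(x)$.

(a) An attractor $x$ is stationary, so $x=\Xi p$ with $p=p(x)$. Let $u$ be as in the statement. For small $|t|$, we have $p+tu\in\Delta^M$. The vector $p-\Xi^{\mathsf T}x$ is constant on $S$, so $q(p+tu)=q(p)+t^2q(u)$. By (B.1),

$$\mathcal H(x+t\Xi u)\le\mathcal H(x)+\tfrac12t^2q(u).$$

If $q(u)\le0$, then $\Xi u\ne0$, and this contradicts strict minimality. Hence $q(u)>0$. This says that the matrix with columns $\xi_\mu-\bar\xi_S$, $\mu\in S$, has norm below one, which is equivalent to $\Sigma_S\prec I$.

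(b) The support is locally constant. By (2.1), the Hessian is $I-\Sigma_S\succ0$.

(c) Let $x'$ be a fixed point with weights $p'$, threshold $\tau'$ and $S(x')\subseteq S(x)$. The vector $\sigma=p'-\Xi^{\mathsf T}x'+\tau'\mathbf 1$ is nonnegative and orthogonal to $p'$. The vector $u=p'-p$ is supported in $S(x)$ and sums to zero, so

$$q(u)=\langle u,(p'-\Xi^{\mathsf T}x')-(p-\Xi^{\mathsf T}x)\rangle=\langle u,\sigma\rangle=-\langle p,\sigma\rangle\le0.$$

Part (a) forces $u=0$, and hence $x'=x$. ∎

### B.2 Theorem 3.1 and Corollary 3.1.1

**Lemma B.1.** Let $P\subset\mathbb R^d$ be a finite set contained in the boundary of $K=\operatorname{conv}P$. For affine functions $\ell_1,\dots,\ell_M$, there are $O_d(M^{d-1})$ distinct sets $\{\mu:\ell_\mu(z)>0\}$ with $z\in P$.

*Proof.* Subtract a small constant from each $\ell_\mu$ and then perturb generically. The sets do not change, the zero hyperplanes are now in general position, and they avoid $P$. It suffices to count closed cells $C$ that meet $K$ without being contained in it. Let $G$ be a face of $C$ of least dimension that meets $K$, allowing $G=C$.

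Suppose that $\dim G\ge1$. The convex set $K\cap\operatorname{aff}G$ meets $G$ but misses its relative boundary, so it lies in the relative interior of $G$. Thus $\operatorname{aff}G$ determines $G$. This flat is an intersection of $j<d$ hyperplanes, and $G$ belongs to $2^j$ cells. This case contributes at most $\sum_{j<d}2^j\binom Mj$ cells.

Suppose that $G$ is a vertex. The union of the edges of $C$, including unbounded ones, is connected. It is not contained in $K$, since otherwise $C\subseteq K$. Some edge therefore meets both $K$ and its complement. By convexity, each of the $\binom M{d-1}$ lines of the arrangement carries at most two such edges. Each edge belongs to $2^{d-1}$ cells. ∎

*Proof of Theorem 3.1.* By Lemma 2.1(c), it suffices to count the supports of fixed points. The function

$$\phi(x,\tau)=\sum_\mu\langle\xi_\mu,e\rangle[\langle\xi_\mu,x\rangle-\tau]_+$$

is convex and positively homogeneous. Every fixed point satisfies $\langle e,x\rangle=\phi(x,\tau(x))\ge0$.

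If $\langle e,x\rangle=0$, then $S(x)$ is a half-space cut of the patterns projected to $e^\perp$. There are $O_d(M^{d-1})$ such cuts.

Choose one fixed point for each remaining support, and divide $(x,\tau(x))$ by $\langle e,x\rangle$. This gives a finite set $P$ in the $d$-dimensional affine space $\{(x,\tau):\langle e,x\rangle=1\}$. We have $\phi=1$ on $P$, so $\phi\le1$ on $\operatorname{conv}P$.

At a point of $P$, some term of $\phi$ is positive, so any decrease of $\tau$ makes $\phi>1$. Hence $P$ lies in the boundary of its convex hull. Apply Lemma B.1 to $\ell_\mu(x,\tau)=\langle\xi_\mu,x\rangle-\tau$. ∎

*Proof of Corollary 3.1.1.* Let $x$ be an attractor with support $S$. For distinct $\mu,\nu\in S$, Lemma 2.1(a) gives $\|\xi_\mu-\xi_\nu\|^2<2$. Since both norms are at least one, $\langle\xi_\mu,\xi_\nu\rangle>0$.

Let $g$ be the point of least norm in the convex hull of the vectors $\hat\xi_\mu=\xi_\mu/\|\xi_\mu\|$, $\mu\in S$. By Carathéodory's theorem, $g$ is a convex combination of at most $d+1$ of them, so $\|g\|^2\ge1/(d+1)$. Minimality gives $\langle g/\|g\|,\hat\xi_\mu\rangle\ge\|g\|$ for all $\mu\in S$.

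Consequently, a fixed $(d+1)^{-1/2}$-net of the unit sphere contains an $e$ with $\langle\xi_\mu,e\rangle\ge0$ on $S$. Delete all patterns outside this half-space. By (B.1), the energy can only increase, and it is unchanged at $x$. So $x$ remains an attractor. Now sum Theorem 3.1 over the net. ∎

### B.3 Two Auxiliary Lemmas

The first lemma provides a row of wells. For $n\ge1$, set $c_j=j-\frac n2-\frac14$ for $j\in[n]$, and define

$$W_n(t)=(n+\tfrac12)t^2-\sum_{j=1}^n\big([c_j+t]_+^2+[c_j-t]_+^2\big),\qquad D_n=\{r-\tfrac n2:r=0,\dots,n\}.$$

**Lemma B.2 (Wells).** For $t\in D_n$, none of the $2n$ numbers $c_j\pm t$ is zero, exactly $n$ are positive, and

$$\sum_j[c_j+t]_+-\sum_j[c_j-t]_+=(n+\tfrac12)t.\tag{B.2}$$

Hence $W_n'(t)=0$ and $W_n''(t)=1$.

*Proof.* Let $t=r-n/2$. The positive values of $c_j+t$ are $i-\frac14$ for $i\in[r]$. Those of $c_j-t$ are $i-\frac14$ for $i\in[n-r]$. The two sums differ by $(2r-n)(2n+1)/4$. ∎

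The second lemma transfers wells into the Hopfield energy. Let $\Pi=\{x\in\mathbb R^d:\langle\mathbf 1,x\rangle=1\}$. Given a symmetric matrix $C$, a number $h$ and a finite family $V$ of vectors, define

$$F(x)=x^{\mathsf T}Cx-\sum_{v\in V}[\langle v,x\rangle-h]_+^2,\qquad x\in\Pi.\tag{B.3}$$

Call $x_0\in\Pi$ a *regular minimum* if $\langle v,x_0\rangle\ne h$ for all $v\in V$, and $F$ has zero gradient and positive definite Hessian along $\Pi$ at $x_0$.

**Lemma B.3 (Transfer).** Let $x_0$ be a regular minimum. Along a sequence $\varepsilon\downarrow0$, take as patterns the vectors $\varepsilon v$, $v\in V$, and a fixed number of further vectors $\zeta_i=\zeta_i(\varepsilon)$. Suppose that a fixed index set $U$ satisfies the following.

(i) The sum $b_U=\sum_{i\in U}\zeta_i$ tends to $\mathbf 1$, and
$$\sum_{i\in U}\zeta_i\zeta_i^{\mathsf T}=I+\varepsilon h\,b_Ub_U^{\mathsf T}-\varepsilon^2C+o(\varepsilon^2).$$

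(ii) Whenever $z_\varepsilon\to x_0$, the ratio $\langle\zeta_i,z_\varepsilon\rangle/\varepsilon$ tends to $+\infty$ for $i\in U$ and to $-\infty$ for $i\notin U$.

Then, for small $\varepsilon$, there is an attractor $x_\varepsilon$, and $x_\varepsilon\to x_0$.

*Proof.* Let $V_0=\{v\in V:\langle v,x_0\rangle>h\}$ and $v_0=\sum_{v\in V_0}v$. Let $S$ consist of the patterns indexed by $U$ and $V_0$, and put $b=\sum_S\xi_\mu$ and $A=\sum_S\xi_\mu\xi_\mu^{\mathsf T}$. Substituting $b_U=b-\varepsilon v_0$ into (i) gives

$$A=I+\varepsilon h\,bb^{\mathsf T}-\varepsilon^2B_\varepsilon,\qquad B_\varepsilon\to B:=C-\sum_{v\in V_0}vv^{\mathsf T}+h(\mathbf 1v_0^{\mathsf T}+v_0\mathbf 1^{\mathsf T}).$$

Near $x_0$ on $\Pi$, we have $F(x)=x^{\mathsf T}Bx-|V_0|h^2$. Thus $Bx_0=\lambda_0\mathbf 1$ for some $\lambda_0$, and $B$ is positive definite on $\mathbf 1^\perp$. The linear system

$$B_\varepsilon z=\lambda b,\qquad\langle b,z\rangle=1$$

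is therefore nonsingular in the limit, and it has a solution $(z,\lambda)\to(x_0,\lambda_0)$.

Set $\theta=\varepsilon h-\varepsilon^2\lambda$. Then $Az-\theta b=z$, that is,

$$z=\sum_{\mu\in S}(\langle\xi_\mu,z\rangle-\theta)\xi_\mu.$$

For small $\varepsilon$, the number $\langle\xi_\mu,z\rangle-\theta$ is positive on $S$ and negative off $S$. For the $\zeta_i$, this follows from (ii). For $\varepsilon v$, the number equals $\varepsilon(\langle v,x_0\rangle-h+o(1))$. The sum of these numbers over $S$ is $1-|S|\theta\to1$. Hence $x_\varepsilon=z/(1-|S|\theta)$ is a fixed point with support $S$ and no zero activation.

Finally, choose $\rho$ with $B+\rho\mathbf 1\mathbf 1^{\mathsf T}\succ0$. For small $\varepsilon$,

$$I-\Sigma_S=(|S|^{-1}-\varepsilon h)bb^{\mathsf T}+\varepsilon^2B_\varepsilon\succeq\varepsilon^2(B_\varepsilon+\rho bb^{\mathsf T})\succ0.$$

Lemma 2.1(b) applies. ∎

**Coordinates on $\Pi$.** Given $n$, choose an orthogonal basis $f_1,\dots,f_{d-1}$ of $\mathbf 1^\perp$, and set $y_k=\langle f_k,x\rangle$. We take the $f_k$ so long that every $x\in\Pi$ with $\max_k|y_k|\le4n^3$ has positive entries. All regular minima used below lie in this box. On $\Pi$, every affine function of $y$ has the form $\langle v,x\rangle$, and every quadratic polynomial has the form $x^{\mathsf T}Cx$.

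### B.4 Theorem 3.2

(a) Let $V$ consist of the vectors $(h+c_j)\mathbf 1\pm f_k$ for $j\in[n]$ and $k\in[d-1]$. Choose $h>0$ so large that all their entries are positive. With $C=(n+\frac12)\sum_kf_kf_k^{\mathsf T}$, the function (B.3) is $\sum_kW_n(y_k)$. By Lemma B.2, every $y\in D_n^{d-1}$ is a regular minimum.

Let $J=\mathbf 1\mathbf 1^{\mathsf T}$, and let the $\zeta_i$ be the columns of

$$Z=I+\tfrac12\varepsilon hJ+\varepsilon^2\big(\tfrac38h^2dJ-\tfrac12C\big).$$

Their entries are positive for small $\varepsilon$. For $U=[d]$, we have

$$ZZ^{\mathsf T}=I+\varepsilon hJ+\varepsilon^2(h^2dJ-C)+O(\varepsilon^3),\qquad b_Ub_U^{\mathsf T}=(1+\varepsilon hd)J+O(\varepsilon^2).$$

This gives condition (i) of Lemma B.3. Condition (ii) holds because $\zeta_i\to e_i$ and the minima have positive entries. The resulting attractors have distinct limits, so they are distinct for small $\varepsilon$.

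(b) For small $\delta>0$, put $\gamma_j=c_j+n>0$ and $R=[(2n+1)(1-\delta n)]^{-1/2}$. Take $2n+1$ copies of $Re_d$, and two copies of each vector

$$R\Big(\pm\sqrt{1-\delta^2\gamma_j^2}\;e_k+\delta\gamma_je_d\Big),\qquad j\in[n],\ k\in[d-1].$$

Fix $t\in D_n^{d-1}$, and put $z=(\delta t,1)$ and $\theta=\delta nR$. The number $\langle\xi_\mu,z\rangle-\theta$ equals $R(1-\delta n)$ for the first kind of pattern and $R\delta(c_j\pm t_k)+O(\delta^3)$ for the second. By (B.2) and the choice of $R$,

$$\sum_\mu[\langle\xi_\mu,z\rangle-\theta]_+\,\xi_\mu=z+O(\delta^2).$$

The coefficients on the left sum to $\sqrt{2n+1}+O(\delta)$. Dividing $z$ by their sum gives a point $x$ with $\mathcal T(x)=x+O(\delta^2)$. Its activations have magnitude $\Omega(\delta)$, and its support $S$ is independent of small $\delta$.

For each $k$, exactly $2n$ patterns of the second kind are active. Hence

$$I-\Sigma_S\longrightarrow\frac{I-e_de_d^{\mathsf T}}{2n+1}+\frac{bb^{\mathsf T}}{|S|},\qquad b=\lim_{\delta\to0}\sum_{\mu\in S}\xi_\mu.$$

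The limit is positive definite, because $b_d=\sqrt{2n+1}\neq0$. The affine map in (2.1) therefore has a fixed point within $O(\delta^2)$ of $x$. Its activations have the same strict signs, so it is an attractor by Lemma 2.1(b). Different $t$ give different supports.

All these conditions are open, so the repeated patterns can also be moved slightly apart on the sphere. ∎

### B.5 Theorem 3.3

If the origin is an attractor, its support is $[M]$, and it is the only attractor by Lemma 2.1(c). Assume otherwise, so that some pattern is nonzero. The lines $\xi_\mu^\perp$ with $\xi_\mu\ne0$ form at most $2M$ rays, each carrying at most one attractor. Their complement consists of at most $2M$ open convex sectors. On each sector, every $\langle\xi_\mu,\cdot\rangle$ has constant sign.

**Step 1: convexity within a sector.** Let $x,x',x''$ be attractors in one sector, in angular order. Denote their weights, thresholds and supports accordingly. We claim that

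$$\tau,\tau',\tau''\ge0\ \Longrightarrow\ S\cap S''\subseteq S',\tag{B.4}$$

$$\tau,\tau',\tau''<0\ \Longrightarrow\ S'\subseteq S\cup S''.\tag{B.5}$$

Write $x'=\alpha x+\gamma x''$ with $\alpha,\gamma>0$. Put

$$\bar\tau=\alpha\tau+\gamma\tau'',\qquad a_\mu=\langle\xi_\mu,x'\rangle,\qquad u=\alpha p+\gamma p''-p'.$$

The fixed point equations give $\Xi u=0$, and $[\cdot]_+$ is sublinear. Therefore

$$\sum_\mu u_\mu a_\mu=0,\qquad u_\mu\ge[a_\mu-\bar\tau]_+-[a_\mu-\tau']_+.\tag{B.6}$$

For (B.4), suppose that $\tau'>\bar\tau$. Then $u\ge0$, and $u_\mu>0$ on $S'$. Any index with $u_\mu>0$ lies in $S\cup S''$, so $\xi_\mu$ has positive inner product with $x$ or $x''$. Signs are constant on the sector, so $a_\mu>0$. This contradicts the equation in (B.6). Hence $\tau'\le\bar\tau$, and each $\mu\in S\cap S''$ satisfies $a_\mu>\bar\tau\ge\tau'$.

For (B.5), put $\delta=\tau'-\bar\tau$. There are three kinds of index.

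- If $a_\mu\ge0$, then $\mu$ is active at all three points, so $\mu\in S'$ and $u_\mu=\delta$.
- If $a_\mu<0$ and $\mu\in S'$, then $u_\mu\ge\delta$ by (B.6).
- If $a_\mu<0$ and $\mu\notin S'$, then $u_\mu\ge0$.

Summing gives

$$0=\sum_\mu u_\mu a_\mu\le\delta\sum_{\mu\in S'}a_\mu.$$

By (2.1) and Lemma 2.1(a),

$$\sum_{\mu\in S'}a_\mu=|S'|\,\langle\bar\xi_{S'},x'\rangle=|S'|\,\langle(I-\Sigma_{S'})x',x'\rangle>0.$$

Thus $\tau'\ge\bar\tau$. Each $\mu\notin S\cup S''$ then satisfies $a_\mu\le\bar\tau\le\tau'$, which proves (B.5).

**Step 2: many exchanges of order.** List counterclockwise the attractors $x_1,\dots,x_\ell$ of one sector that have nonnegative threshold, and let $S_1,\dots,S_\ell$ be their supports. By (B.4), each set $\{i:\mu\in S_i\}$ is an interval. By Lemma 2.1(c), we may choose

$$\mu_i\in S_i\setminus S_{i+1}\quad(i<\ell),\qquad\nu_j\in S_j\setminus S_{j-1}\quad(j>1).$$

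The interval of $\mu_i$ ends at $i$, and that of $\nu_j$ begins at $j$. Hence the $\binom\ell2$ ordered pairs $(\mu_i,\nu_j)$ with $i<j$ are distinct. Each satisfies $\mu_i\in S_i\setminus S_j$ and $\nu_j\in S_j\setminus S_i$, so

$$\langle\xi_{\mu_i}-\xi_{\nu_j},x_i\rangle>0>\langle\xi_{\mu_i}-\xi_{\nu_j},x_j\rangle.$$

During one counterclockwise turn, a nonzero linear form passes from positive to negative exactly once. An ordered pair is therefore used by at most one sector, and

$$\sum_{\text{sectors}}\binom\ell2\le M(M-1).$$

**Step 3: summation.** By Cauchy–Schwarz,

$$\sum_{\text{sectors}}[\ell-1]_+\le\Big(2M\sum_{\text{sectors}}\ell(\ell-1)\Big)^{1/2}\le2M^{3/2}.$$

The sectors thus contain at most $2M^{3/2}+2M$ attractors with nonnegative threshold.

For negative thresholds, apply Step 2 to the complements of the supports, using (B.5). The signs in the exchange are reversed, and the count is the same. Adding the attractors on the rays gives $4M^{3/2}+6M$. ∎

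### B.6 Theorem 3.4

We apply Lemma B.3 to $n^2$ functions $F_a$ that share one family $V$. We use the coordinates of Appendix B.3 and put $L=\operatorname{span}(\mathbf 1,f_1)$. Let $\operatorname{Sym}(L)$ be the space of symmetric operators on $L$, extended by zero on $L^\perp$ where needed.

**Step 1: terraces and bundles.** Put $\Lambda=n+1$. For $r,s\in\{0,\dots,n-1\}$ and $a=r+ns$, set

$$Y_a=\Lambda(r+ns),\qquad h_a=\Lambda(ns-r).$$

Terrace $a$ is the slab $|y_1-Y_a|\le n/2$ in $\Pi$. Consecutive terraces are separated by gaps of width one.

Include in $V$ the $2n^2$ vectors that represent the affine functions

$$c_j+y_1-2\Lambda r',\qquad c_j-y_1+2\Lambda ns'\qquad(j\in[n],\ 0\le r',s'<n).$$

Write $y_1=Y_a+t$. After subtracting $h_a$, these functions become

$$c_j+t+2\Lambda(r-r'),\qquad c_j-t+2\Lambda n(s'-s).$$

For $|t|<n/2+1$, we have $|c_j\pm t|<\Lambda$. The functions with $r'\ne r$ in the first family, or $s'\ne s$ in the second, therefore have constant sign. The sum of their squared positive parts is a polynomial $Q_a(y_1)$ of degree at most two.

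Let $C_a^L\in\operatorname{Sym}(L)$ represent $(n+\frac12)(y_1-Y_a)^2+Q_a(y_1)$. In (B.3) with $h=h_a$, this matrix and these vectors contribute exactly $W_n(y_1-Y_a)$ near terrace $a$.

**Step 2: the other coordinates.** Let $c'_1,\dots,c'_{n^2}$ be the constants defining $W_{n^2}$, and let $\Gamma$ be large. For $2\le k\le d-1$, add the vectors $\Gamma(c'_j\mathbf 1\pm f_k)$ to $V$. Set

$$C^\perp=\Gamma^2(n^2+\tfrac12)\sum_{k=2}^{d-1}f_kf_k^{\mathsf T},\qquad C_a=C_a^L+C^\perp.$$

Let $F_a$ be the function (B.3) for $(C_a,h_a,V)$. Coordinate $k$ contributes $\Gamma^2W_{n^2}(y_k)$, with each $c'_j$ replaced by $c'_j-h_a/\Gamma$. For large $\Gamma$, the $n^2+1$ regular minima of $W_{n^2}$ persist for every $a$ and move by less than one. Fix such a $\Gamma$. Then $F_a$ has at least $(n+1)(n^2+1)^{d-2}$ regular minima on terrace $a$.

**Step 3: realizing all terraces at once.** Choose two distinct values $\omega$ of $y_1$ inside each gap, and put $g_\omega=f_1-\omega\mathbf 1\in L$. Thus $\langle g_\omega,x\rangle=y_1-\omega$ on $\Pi$. For small $\eta>0$, the further patterns $\zeta_i$ are:

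- the $d$ columns of a symmetric matrix $Z$ that acts as $Z_L$ on $L$ and as $(I-\varepsilon^2C^\perp)^{1/2}$ on $L^\perp$;
- for each $\omega$, the vector $-\eta g_\omega$ and a vector $u_\omega\in L$.

The unknowns are $Z_L\in\operatorname{Sym}(L)$ and the $u_\omega$. Let $U_a$ index the columns of $Z$, the $u_\omega$ with $\omega<Y_a$, and the $-\eta g_\omega$ with $\omega>Y_a$. The sum $b_a$ of these patterns lies in $L$. The matrix identity in Lemma B.3(i) therefore holds exactly for every $a$, provided that

$$Z_L^2+\sum_{\omega<Y_a}u_\omega u_\omega^{\mathsf T}+\eta^2\sum_{\omega>Y_a}g_\omega g_\omega^{\mathsf T}=I_L+\varepsilon h_ab_ab_a^{\mathsf T}-\varepsilon^2C_a^L\qquad(0\le a<n^2).\tag{B.7}$$

For fixed small $\eta$ and $\varepsilon=0$, this system has the solution

$$u_\omega=\eta g_\omega,\qquad Z_L=\Big(I_L-\eta^2\sum_\omega g_\omega g_\omega^{\mathsf T}\Big)^{1/2}.\tag{B.8}$$

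We check that its derivative in the unknowns is surjective there. Replace the system by equation $a=0$ and the differences of consecutive equations.

At $\varepsilon=0$, equation $a=0$ involves only $Z_L$. Its derivative $E\mapsto Z_LE+EZ_L$ is invertible on $\operatorname{Sym}(L)$, since $Z_L\succ0$.

Each difference involves only the two unknown vectors belonging to one gap. If $g,g'$ are the two vectors $g_\omega$ of that gap, its derivative is

$$(w,w')\mapsto\eta\big(gw^{\mathsf T}+wg^{\mathsf T}+g'w'^{\mathsf T}+w'g'^{\mathsf T}\big).$$

This map is onto $\operatorname{Sym}(L)$, because $g,g'$ form a basis of $L$.

By the implicit function theorem, (B.7) has solutions for all small $\varepsilon$, and they converge to (B.8) as $\varepsilon\to0$.

**Step 4: passing to the limit.** Let $\eta\downarrow0$ along a sequence. For each $\eta$, choose $0<\varepsilon\le\eta^2$ so small that the solution is within $\eta^2$ of (B.8). Then

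$$Z\to I,\qquad b_a\to\mathbf 1,\qquad u_\omega/\eta\to g_\omega,\qquad\eta/\varepsilon\to\infty.$$

Thus condition (i) of Lemma B.3 holds for every $U_a$. Each chosen minimum $x_0$ on terrace $a$ has positive entries, and $\langle g_\omega,x_0\rangle$ has the strict sign of $Y_a-\omega$. So condition (ii) holds as well.

Far enough along the sequence, one family of patterns therefore has at least

$$n^2(n+1)(n^2+1)^{d-2}\ge n^{2d-1}$$

distinct attractors. The number of patterns is

$$d+4(n^2-1)+2n^2+2(d-2)n^2\le(2d+2)n^2+d.$$

The asymptotic statements follow by taking $n=\lfloor\sqrt{(M-d)/(2d+2)}\rfloor$ and using Theorem 3.3. ∎

### B.7 Theorem 4.1

A *sunflower* is a family of distinct sets $K\cup P_1,\dots,K\cup P_t$ in which $K,P_1,\dots,P_t$ are pairwise disjoint. The lemma of Erdős and Rado (1960) states that any family of more than $\kappa!\,m^\kappa$ sets of size $\kappa$ contains a sunflower with $m+1$ members. Padding each set with new elements extends it to sets of size at most $\kappa$.

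Let $x_1,\dots,x_t$, $t\ge2$, be attractors whose supports have size at most $\kappa$ and form a sunflower with $K\ne\emptyset$. We show that $t\le(4\kappa)^d$.

By Lemma 2.1, we have $1\le|P_j|\le\kappa-1$ and $\Sigma_K\prec I$. Put $k=|K|$, $\bar\xi=\bar\xi_K$ and $G=(I-\Sigma_K)^{-1}$. Write the weights of $x_j$ on $P_j$ as $\pi_jr^j$, where $\pi_j>0$ and $r^j$ is a probability vector. Define

$$g_j=\sum_{\nu\in P_j}r^j_\nu(\xi_\nu-\bar\xi),\qquad v_j=G^{1/2}g_j,\qquad s_j=\|r^j\|^2\in\Big[\frac1{\kappa-1},1\Big].$$

**Step 1: the $v_j$ are bounded.** Let $u$ equal $r^j$ on $P_j$, equal $\langle\xi_\nu-\bar\xi,Gg_j\rangle-1/k$ at each $\nu\in K$, and vanish elsewhere. Its entries sum to zero, and

$$\Xi u=g_j+\Sigma_KGg_j=Gg_j,\qquad\|u\|^2=s_j+1/k+\langle Gg_j,\Sigma_KGg_j\rangle.$$

Lemma 2.1(a) gives

$$0<\|u\|^2-\|\Xi u\|^2=s_j+1/k-\|v_j\|^2.\tag{B.9}$$

In particular, $\|v_j\|^2<1+s_j\le2$.

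**Step 2: the $v_j$ are separated.** The normalization of the weights and the fixed point equation give

$$\tau(x_j)=\langle\bar\xi,x_j\rangle-(1-\pi_j)/k,\qquad x_j=G(\bar\xi+\pi_jg_j).$$

Hence the $r^l$-weighted average of the activations of $P_l$ at $x_j$ is

$$\alpha_l-\pi_j\big(1/k-\langle v_l,v_j\rangle\big),\qquad\text{where }\alpha_l=\langle g_l,G\bar\xi\rangle+1/k.$$

This average equals $\pi_ls_l$ for $j=l$, and it is nonpositive for $j\ne l$. Eliminating $\alpha_l$, we obtain

$$\pi_j\big(1/k-\langle v_l,v_j\rangle\big)\ge\pi_l\big(s_l+1/k-\|v_l\|^2\big)\qquad(j\ne l).$$

The right side is positive by (B.9). Label the pair so that $\pi_l\ge\pi_j$. Dividing by $\pi_j$ then yields $\langle v_l,v_l-v_j\rangle\ge s_l$, and so

$$\|v_l-v_j\|\ge\frac{s_l}{\sqrt{1+s_l}}\ge\frac1{\sqrt{\kappa(\kappa-1)}}>\frac1\kappa.$$

Comparing volumes of balls gives $t\le(1+2\sqrt2\,\kappa)^d\le(4\kappa)^d$.

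**Step 3: counting.** Fix a pattern $\mu$, and consider the attractor supports of size at most $\kappa$ that contain it. Every sunflower among them with at least two members has $\mu$ in its core. By the sunflower lemma, there are at most

$$\kappa!\,(4\kappa)^{d\kappa}\le(4\kappa)^{(d+1)\kappa}$$

such supports. Each belongs to exactly one attractor by Lemma 2.1(c). ∎
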